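# A Short Proof that Bisimulation Metrics are Optimal Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bisimulation metric quantifies how far apart two states of a Markov decision process are in their long-run behaviour. Ferns and Precup showed that, on any standard Borel state space, this metric is the optimal value function of a best coupling of the process with itself. The difficulty is to make the coupling depend measurably on the pair of states. In this paper, we prove their theorem in full without invoking a measurable selection theorem or the continuity of the Kantorovich distance. We code each probability measure by a decimal number and, among the couplings that satisfy a Bellman inequality, take the one with the smallest code. One compactness argument shows that the smallest code exists and is lower semicontinuous in the states. Measurability of the coupling is then read off from the digits.

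## 1 INTRODUCTION

Markov decision processes (MDPs) describe an agent that acts repeatedly in a random environment. When the state space is large or continuous, it is useful to know which states behave almost alike. Bisimulation metrics (Ferns et al., 2004; Ferns et al., 2011) make this precise through a fixed-point equation that compares both immediate rewards and distributions of next states.

Ferns and Precup (2014, Theorem 3.3) gave these metrics a meaning in terms of control. Run two coupled copies of the MDP, and reward a controller for the difference between their rewards. The metric is the controller's optimal value under a single coupling, and that coupling minimizes the optimal value at every pair of states.

For a finite MDP, one simply picks an optimal transport plan for each action and each pair of states. In general, the plans must be picked measurably. The original proof forms the multifunction of optimal plans, shows that its values are closed, checks a measurability property using the continuity of the Kantorovich distance, and appeals to a selection theorem. One can shorten the text by quoting a theorem on measurable optimal plans (e.g., Villani, 2009, Corollary 5.22), but such a theorem contains the whole difficulty.

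Our aim is a proof that remains short when the measurability argument is written out. It rests on two observations. First, the plans need not be optimal: it is enough that they satisfy the Bellman inequality, which visibly survives passage to a limit. Second, a plan can be chosen by minimizing one explicit real function whose value records the basic open sets containing the plan. A question about a set-valued map then becomes a question about the digits of a real number. The ingredients are classical, and we credit them in Section 4.

Section 2 collects the standard facts that we use. Section 3 constructs the coupling and proves the theorem. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2 BACKGROUND

We keep the notation of (Ferns & Precup, 2014). In particular, $\mu(f)$ is the integral of $f$ against $\mu$, and $\mathbb{B}^b(X)$ is the space of bounded measurable real functions on $X$.

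### 2.1 PROBABILITIES ON METRIC SPACES

For a Polish space $X$, let $\mathbb{P}(X)$ be its set of Borel probability measures with the topology of weak convergence. We use three textbook facts.

1. The space $\mathbb{P}(X)$ is metrizable and has a countable base. Its Borel $\sigma$-algebra is generated by the maps $\mu\mapsto\mu(B)$ with $B$ Borel, so a Borel map into $\mathbb{P}(X)$ is the same thing as a *Markov kernel* (Kechris, 1995, Section 17.E).
2. If $h$ is bounded and lower semicontinuous on $X$, then $\mu\mapsto\mu(h)$ is lower semicontinuous (Villani, 2009, Lemma 4.3).
3. (Prokhorov) A subset of $\mathbb{P}(X)$ is relatively compact if and only if it is *tight*: for each $\varepsilon>0$, some compact set has mass at least $1-\varepsilon$ under all of its members (Billingsley, 1999, Section 5).

### 2.2 DISCOUNTED MARKOV DECISION PROBLEMS

An MDP $\mathcal{M}=(S,\mathcal{B}_S,A,(P_a)_{a\in A},r)$ has a standard Borel state space, finitely many actions, and, for each action $a$, a Markov kernel $P_a$ on $S$ and a reward $r_a\in\mathbb{B}^b(S)$. Given $c\in(0,1)$, its *optimal value function* $V_c^*$ is the supremum over policies of the expected total $c$-discounted reward. Its *Bellman operator* is
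$$T(v)(s)=\max_{a\in A}\,[\,r_a(s)+c\,P_a(s)(v)\,].$$
The next result is standard; see (Hernández-Lerma & Lasserre, 1999, Section 8.3).

**Theorem 2.1** (Value Iteration)**.** *The operator $T$ is a monotone contraction of $\mathbb{B}^b(S)$ in the uniform norm, and its unique fixed point is $V_c^*$.*

In particular, $v\le T(v)$ implies $v\le\lim_n T^n(v)=V_c^*$.

### 2.3 THE KANTOROVICH METRIC

Let $S$ be Polish and let $\mu,\nu\in\mathbb{P}(S)$.

**Definition 1.** *A* coupling *of $\mu$ and $\nu$ is a measure $\lambda\in\mathbb{P}(S\times S)$ with first marginal $\mu$ and second marginal $\nu$. We write $\Lambda(\mu,\nu)$ for the set of couplings and, for $h\in\mathbb{B}^b(S\times S)$, put*
$$W_h(\mu,\nu)=\inf_{\lambda\in\Lambda(\mu,\nu)}\lambda(h).$$

For a pseudometric $h$, the *Kantorovich metric* $\mathcal{K}(h)(\mu,\nu)$ is the supremum of $\mu(f)-\nu(f)$ over those $f\in\mathbb{B}^b(S)$ with $f(x)-f(y)\le h(x,y)$ for all $x,y$. As in the original proof, duality converts this definition into one about couplings; see (Villani, 2003, Theorem 1.3 and the proof of Theorem 1.14).

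**Theorem 2.2** (Kantorovich-Rubinstein)**.** *If $h$ is a bounded continuous pseudometric on $S$, then $\mathcal{K}(h)=W_h$.*

We also need the usual compactness property of couplings (cf. Villani, 2009, Lemma 4.4).

**Lemma 2.3.** *If $\mu_j\to\mu$, $\nu_j\to\nu$ and $\lambda_j\in\Lambda(\mu_j,\nu_j)$, then a subsequence of $(\lambda_j)$ converges to a member of $\Lambda(\mu,\nu)$.*

*Proof.* Given $\varepsilon>0$, Prokhorov's theorem provides a compact $C\subseteq S$ of mass at least $1-\varepsilon$ under every $\mu_j$ and $\nu_j$. Then $\lambda_j(C\times C)\ge1-2\varepsilon$, so $(\lambda_j)$ is tight and has a convergent subsequence. Taking marginals is weakly continuous, so the limit has marginals $\mu$ and $\nu$. □

### 2.4 BISIMULATION METRICS

The following result (Ferns et al., 2011, Theorem 3.12; Ferns et al., 2014, Corollary 3) defines the metric. Its setting and conclusion are the stated hypotheses of the theorem of Ferns and Precup.

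**Theorem 2.4.** *Let $\mathcal{M}$ be an MDP with rewards in $[0,1]$, let $c\in(0,1)$, and put $\theta^c_a(x,y)=(1-c)|r_a(x)-r_a(y)|$. Some Polish topology generating $\mathcal{B}_S$ makes every $r_a$ continuous and every $P_a$ weakly continuous. Among the bounded lower semicontinuous pseudometrics for this topology, the equation*
$$\rho(x,y)=\max_{a\in A}\,[\,\theta^c_a(x,y)+c\,\mathcal{K}(\rho)(P_a(x),P_a(y))\,]$$
*has a unique solution $\rho_c^*$ bounded by $1$. This solution is continuous and vanishes exactly on bisimilar pairs.*

## 3 THE BISIMULATION VALUE FUNCTION

We begin with the MDPs whose values are to be compared with $\rho_c^*$.

**Definition 2.** *Let $\Lambda(P,P)$ be the set of families $K=(K_a)_{a\in A}$ of Markov kernels on $S\times S$ with $K_a(x,y)\in\Lambda(P_a(x),P_a(y))$ for all $a,x,y$. For such a $K$, let*
$$\mathcal{M}(K)=(S\times S,\mathcal{B}_{S\times S},A,(K_a)_{a\in A},\theta^c).$$
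*Write $T_K$ and $V_c^*(K)$ for its Bellman operator and optimal value function with discount factor $c$.*

We will see that every $K$ satisfies $\rho_c^*\le T_K(\rho_c^*)$. The task is to find one that satisfies the reverse inequality, that is,
$$K_a(x,y)(\rho_c^*)\le\frac{\rho_c^*(x,y)-\theta_a^c(x,y)}{c}\qquad\text{for all }a,x,y.$$
We regard the right-hand side as a budget. It is continuous in $(x,y)$ by hypothesis.

### 3.1 MEASURABLE COUPLINGS WITHIN A BUDGET

**Lemma 3.1.** *Let $S$ be Polish, let $h$ be bounded and lower semicontinuous on $S\times S$, and let $Z$ be metrizable. Suppose that $\mu_z,\nu_z\in\mathbb{P}(S)$ and $b(z)\in\mathbb{R}$ depend continuously on $z\in Z$, and that $W_h(\mu_z,\nu_z)\le b(z)$ for all $z$. Then there is a Borel map $L:Z\to\mathbb{P}(S\times S)$ such that, for all $z$,*
$$L(z)\in\Lambda(\mu_z,\nu_z)\qquad\text{and}\qquad L(z)(h)\le b(z).$$

*Proof.* Call $\lambda$ *admissible at $z$* if $\lambda\in\Lambda(\mu_z,\nu_z)$ and $\lambda(h)\le b(z)$. Such measures exist: apply Lemma 2.3 to a minimizing sequence for $W_h(\mu_z,\nu_z)$, and use the lower semicontinuity of $\lambda\mapsto\lambda(h)$.

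Fix a base $U_1,U_2,\dots$ of open sets for $\mathbb{P}(S\times S)$, and define
$$\kappa(\lambda)=\sum_{n\ge1}10^{-n}\,\mathbf{1}_{U_n}(\lambda),\qquad m(z)=\inf\{\kappa(\lambda):\lambda\text{ is admissible at }z\}.$$
The $n$th decimal digit of $\kappa(\lambda)$ is $1$ if $\lambda\in U_n$ and $0$ otherwise, so $\kappa$ is injective. It is also lower semicontinuous, being a sum of nonnegative lower semicontinuous functions.

Suppose that $z_j\to z$ and $m(z_j)\le t$ for all $j$. Choose $\lambda_j$ admissible at $z_j$ with $\kappa(\lambda_j)\le t+1/j$. By Lemma 2.3, a subsequence converges to some $\lambda\in\Lambda(\mu_z,\nu_z)$. Lower semicontinuity gives
$$\lambda(h)\le\lim_j b(z_j)=b(z)\qquad\text{and}\qquad\kappa(\lambda)\le t.$$
Thus $\lambda$ is admissible at $z$, and $m(z)\le t$. Every set $\{m\le t\}$ is therefore closed, so $m$ is Borel. The special case $z_j=z$, $t=m(z)$ shows that the infimum $m(z)$ is attained. Let $L(z)$ be the unique admissible measure attaining it.

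Since $\kappa(L(z))=m(z)$, reading the $n$th digit gives
$$L^{-1}(U_n)=\{z\in Z:\lfloor10^n m(z)\rfloor\text{ is odd}\},$$
which is a Borel set. Every open set is a countable union of sets $U_n$, so $L$ is Borel. □

### 3.2 THE METRIC AS A VALUE FUNCTION

**Theorem 3.2** (Ferns & Precup, 2014, Theorem 3.3)**.** *In the setting of Theorem 2.4, there is a $K^*\in\Lambda(P,P)$ such that, at every point of $S\times S$,*
$$\rho_c^*=V_c^*(K^*)=\min_{K\in\Lambda(P,P)}V_c^*(K).$$

*Proof.* Write $\rho=\rho_c^*$. By Theorem 2.2, its defining equation reads
$$\rho(x,y)=\max_{a\in A}\,[\,\theta_a^c(x,y)+c\,W_\rho(P_a(x),P_a(y))\,].\tag{1}$$
Every $K\in\Lambda(P,P)$ satisfies $W_\rho(P_a(x),P_a(y))\le K_a(x,y)(\rho)$. Hence $\rho\le T_K(\rho)$, and so $\rho\le V_c^*(K)$ by Theorem 2.1.

For each $a\in A$, apply Lemma 3.1 with
$$Z=S\times S,\quad h=\rho,\quad\mu_{(x,y)}=P_a(x),\quad\nu_{(x,y)}=P_a(y),\quad b=(\rho-\theta_a^c)/c.$$
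These data are continuous by Theorem 2.4, and $W_\rho(\mu_z,\nu_z)\le b(z)$ by (1). The resulting kernels $K_a^*$ form a $K^*\in\Lambda(P,P)$ with $T_{K^*}(\rho)\le\rho$. The opposite inequality was shown above, so $\rho$ is the fixed point of $T_{K^*}$, which is $V_c^*(K^*)$. □

The coupling built by Ferns and Precup has one property beyond the statement of their theorem: it is an optimal transport plan for every action, including actions that do not attain the maximum in (1). Lemma 3.1 yields this too, once the budget is treated as a free variable.

**Corollary 3.3.** *Let $S$ be Polish and let $h$ be bounded and lower semicontinuous on $S\times S$. There is a Borel map $\sigma:\mathbb{P}(S)^2\to\mathbb{P}(S\times S)$ with $\sigma(\mu,\nu)\in\Lambda(\mu,\nu)$ and $\sigma(\mu,\nu)(h)=W_h(\mu,\nu)$. When $h=\rho_c^*$, one may take $K_a^*(x,y)=\sigma(P_a(x),P_a(y))$ in Theorem 3.2.*

*Proof.* Suppose that $(\mu_j,\nu_j)\to(\mu,\nu)$ and $W_h(\mu_j,\nu_j)\le t$. Applying Lemma 2.3 to couplings $\lambda_j$ with $\lambda_j(h)\le t+1/j$ gives $W_h(\mu,\nu)\le t$. Hence $W_h$ is Borel.

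Apply Lemma 3.1 to $Z=\{(\mu,\nu,t):W_h(\mu,\nu)\le t\}\subseteq\mathbb{P}(S)^2\times\mathbb{R}$, with the three coordinates as the marginals and the budget. Then $\sigma(\mu,\nu)=L(\mu,\nu,W_h(\mu,\nu))$ has the required properties. For the last claim, (1) gives $T_{K^*}(\rho_c^*)=\rho_c^*$. □

This second construction uses only equation (1), the measurability of the $P_a$, and the fact that $\rho_c^*$ is bounded and lower semicontinuous. The continuity supplied by Theorem 2.4 thus saves a few lines but conceals no part of the selection problem.

## 4 RELATED WORK

Theorem 3.2 is due to Ferns and Precup (2014), as is the comparison of Bellman operators that we use to deduce it from a suitable kernel. Our proof differs in how the kernel is found. They select from the optimal plans, which are defined by the equality $\lambda(\rho_c^*)=\mathcal{K}(\rho_c^*)(P_a(x),P_a(y))$. To pass to a limit in this equality they need its right-hand side to be continuous, which is their Lemma 3.4, taken from (Ferns et al., 2011). They then quote a selection theorem, their Proposition 3.1. The budget removes the first dependency and the decimal code removes the second. What remains is shorter than their verification of the selection theorem's hypotheses.

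**Remark 1.** *Tightness does not appear explicitly in the original proof, because its Proposition 3.1 asks only that $\{x:\mathcal{R}(x)\cap G\ne\emptyset\}$ be measurable for compact $G$, where $\mathcal{R}$ has nonempty closed values in a Polish space. In that generality the condition is insufficient. Let $\mathcal{R}(x)=\{x\}$ on $\ell^2$, and give the domain the $\sigma$-algebra of sets that are meagre or have meagre complement. Compact sets are measurable but the open unit ball is not, so the only selector, the identity, is not measurable. The original proof is easily repaired: Lemma 2.3 extends its argument from compact to closed $G$, after which the theorem of Kuratowski and Ryll-Nardzewski (1965) applies. With this repair, both proofs use Lemma 2.3.*

The existence of measurable optimal plans, the first assertion of Corollary 3.3, is well known and holds more generally (Zhang, 2000; Bogachev & Malofeev, 2019). Each proof of it gives another route to Theorem 3.2. Villani (2009, Corollary 5.22) treats continuous costs by combining the stability of optimal plans with a selection theorem. Kulik and Scheutzow (2015, Appendix C) use measurable maps into a space of compact sets, followed by the Kuratowski–Ryll-Nardzewski theorem. The shortest derivation we know is that of Toneian (2026, Remark 3.7), who combines the same compactness property of couplings with the Arsenin–Kunugui uniformization theorem. In each of these three, the selection itself is left to a general theorem, whereas Lemma 3.1 carries it out.

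The devices in Lemma 3.1 also have precedents. Recording membership in a sequence of sets by the digits of one number goes back to Szpilrajn (1938). Minimizing $\kappa$ is a lexicographic choice, in the tradition of the Borel sections of Federer and Morse (1943), which come from taking the least point of a compact fibre. Selecting plans of cost at most $t$ and then substituting the optimal cost, as in Corollary 3.3, appears in (Toneian, 2026, proof of Theorem 3.9), where the selection comes from the Jankov–von Neumann theorem. We claim no new selection principle. Our contribution is to combine these devices so that a single limit argument gives both the minimizer and its measurability.

On finite state spaces measurability is automatic, and the connection with couplings has been developed much further. Chen et al. (2012) characterize bisimilarity distances of labelled Markov chains by optimal couplings. Moulos (2020) characterizes optimal Markovian couplings by a Bellman equation, and Calo et al. (2024) identify the resulting transport distances with bisimulation metrics. Suilen and Pérez (2026) express the metric of a finite MDP as the value of a robust MDP. These finite-state arguments do not cover Theorem 3.2 in its full generality.

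## 5 CONCLUSIONS AND FUTURE WORK

We have proved the theorem of Ferns and Precup, under its original hypotheses, from value iteration, Kantorovich duality and basic facts about weak convergence. The optimal coupling has a direct description: for each action and pair of states, it is the coupling of smallest code among those satisfying the Bellman inequality.

This description depends on an enumeration of a base and is not meant as an algorithm. It may still be useful elsewhere, since Lemma 3.1 involves neither discounting nor the pseudometric axioms. For the average and total reward criteria raised by Ferns and Precup, the lemma can supply a measurable coupling whenever a bounded continuous solution of the corresponding optimality equation is available. Finding such solutions, and replacing the contraction argument of Theorem 2.1, are separate problems that we have not addressed.
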